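# The Teaching Dimension of Gaussian Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many examples does it take to teach a decision boundary to a Gaussian kernel learner? The known bound for the kernel perceptron needs strong assumptions on the target and has no matching lower bound. We determine the answer up to a constant factor, for every data distribution on $\mathbb R^d$ with $d\ge2$. If $N$ is the fewest terms in a kernel expansion with classification error below $\epsilon$, then the teaching dimension lies between $N$ and $4N+1$. This holds for the kernel perceptron, hard- and soft-margin SVMs, kernel logistic regression and kernel ridge classification. In particular, a target with $l$ terms is taught with $4l+1$ examples, whatever $\epsilon$ and $d$ are. We then show that, under a bounded density on a cube, every target in the Gaussian RKHS is taught with $O(\log^{d-1}\frac1\epsilon)$ examples, and we construct a target that needs this many for all small $\epsilon$. Under a mild nondegeneracy condition, the hard-margin SVM attains the same rate from correctly labeled points of the data domain.

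## 1 Introduction

A teacher who knows both the target and the learning algorithm can choose the training set. The teaching dimension (Goldman and Kearns, 1995) measures how small that set can be. Liu and Zhu (2016) determined it for several linear learners that minimize a regularized loss. Kumar, Zhang, Singla and Chen (2021) raised the question for nonlinear learners, with the Gaussian kernel perceptron as the main case.

A threshold $\theta$ on the line shows how such a learner can be steered. Present $\theta$ twice, once with each label, and present $\theta+1$ with a positive label. Every nonzero minimizer of the perceptron loss is then a combination of two Gaussians that changes sign exactly at $\theta$. In higher dimensions the same device forces the learned function to vanish at chosen points of the target boundary. However, it gives no evident control over the sign anywhere else.

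Kumar et al. (2021) obtain this control from assumptions. They require many boundary points whose truncated Taylor features are independent and nearly orthogonal, and they require bounded coefficients. Their teaching set has size $d^{O(\log^2(1/\epsilon))}$, and for fixed $d$ its size is of order $\log^{2d}\frac1\epsilon$. They ask for weaker assumptions, for a tighter bound, and for extensions to kernel SVMs, ridge regression and logistic regression. Qian et al. (2022) later obtained smaller upper bounds for regularized learners. In the related problem of dataset distillation, Maalouf et al. (2023) bound the number of synthetic points for kernel ridge regression in terms of the effective dimension, using real-valued labels. To our knowledge, the optimal number of examples was not known for any Gaussian kernel classifier.

We answer the three questions of Kumar et al. for the task of teaching the decision boundary. We use their constructive setting and measure success by classification error. Table 1 summarizes the results.

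- **Teaching costs the same as representing.** For every distribution, the teaching dimension is at least the size $N_\epsilon$ of the sparsest accurate kernel expansion and at most $4N_\epsilon+1$ (§3.1, §3.2). So the choice of loss and the presence of regularization matter only up to a constant factor.
- **The optimal rate is $\Theta(\log^{d-1}\frac1\epsilon)$.** The exponent is the dimension of the boundary. The upper bound covers all targets, including those with singular boundaries. The lower bound covers every learner that outputs a kernel expansion on its training points (§3.3).
- **Correct labels suffice for the hard-margin SVM.** It reaches the optimal rate from correctly labeled points of the domain (§3.4).

| Target and distribution | Learner | Teaching dimension |
|---|---|---|
| arbitrary | all of §2 | between $N_\epsilon$ and $4N_\epsilon+1$ |
| $l$ kernel terms, realizable | all of §2 | at most $4l+1$ |
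| RKHS target, bounded density on a cube | all of §2 | $\Theta(\log^{d-1}\frac1\epsilon)$ in the worst case |
| the same, with one regular boundary point | hard-margin SVM, correct labels in the cube | $\Theta(\log^{d-1}\frac1\epsilon)$ in the worst case |

*Table 1: Teaching Gaussian kernel learners to classification error below $\epsilon$.*

## 2 Problem Statement

**Basic definitions.** Throughout, $d\ge2$. We rescale so that the bandwidth is one, and write $K_w(x)=K(w,x)=e^{-|x-w|^2/2}$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $K$. Let $\Sigma_N$ be the set of linear combinations of at most $N$ functions $K_w$, with arbitrary centers $w\in\mathbb R^d$.

For a distribution $\mathcal P$ on $\mathbb R^d\times\{-1,1\}$, put
$$\mathrm{err}(g)=\mathcal P\big(y\,g(x)\le0\big).$$
We say that $f^*\in\mathcal H$ is a *target* for $\mathcal P$ if $\mathrm{err}(f^*)=0$.

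**Kernel learners.** A learner $\mathcal A$ maps a finite multiset $\{(x_i,y_i)\}$ to a set of functions. We consider three kinds, all without a bias term.

1. The *kernel perceptron* returns all nonzero minimizers of $\sum_i\max(0,-y_ig(x_i))$ over $g\in\mathrm{span}\{K_{x_i}\}$. This is the optimization problem that Kumar et al. (2021) use for the Gaussian kernel, with no bound imposed on the coefficients.
2. The *hard-margin SVM* minimizes $\|g\|$ subject to $y_ig(x_i)\ge1$ for all $i$.
3. A *regularized learner* minimizes $\sum_i\ell(y_ig(x_i))+\frac\lambda2\|g\|^2$. Here $\lambda>0$, and $\ell:\mathbb R\to\mathbb R$ is convex, is $C^2$ near $0$, and has $\ell'(0)<0$. The hinge, logistic, squared and exponential losses all qualify.

In each case the outputs lie in $\mathrm{span}\{K_{x_i}\}$.

**The teaching problem.** The teacher may use any points of $\mathbb R^d$ and any labels in $\{-1,1\}$. Let $0<\epsilon<1$.

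**Definition 1 (teaching dimension).** An *$\epsilon$-teaching set* is a multiset $S$ such that $\mathcal A(S)$ is nonempty and every $g\in\mathcal A(S)$ has $\mathrm{err}(g)<\epsilon$. The least size of such a multiset is $\mathrm{TD}_\epsilon(\mathcal P,\mathcal A)$.

**Definition 2 (sparsity).** $N_\epsilon(\mathcal P)$ is the least $N$ such that some $g\in\Sigma_N$ has $\mathrm{err}(g)<\epsilon$.

A minimum over an empty set is $\infty$. Every learner whose outputs lie in the span of its examples satisfies $\mathrm{TD}_\epsilon\ge N_\epsilon$.

Kumar et al. define approximate teaching through the risk $\mathbb E\max(0,-yg(x))$. When $\|g\|=1$ we have $|g|\le1$, so this risk is at most $\mathrm{err}(g)$. In the realizable case, our teaching sets therefore meet their definition for normalized outputs. Our requirement is strictly stronger: a single remote example already makes the risk small while teaching nothing about the boundary.

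## 3 Teaching Dimension for Gaussian Kernel Classifiers

We first reduce teaching to sparsity, for the perceptron in §3.1 and for the other learners in §3.2. We then determine the worst-case sparsity in §3.3.

### 3.1 Kernel Perceptron

The teaching points will not lie on the target boundary. We start from the $N$ centers of an accurate expansion and add their projections onto a line. Sliding the projections along the line lets the teacher set the learned coefficients of the centers to any small values. A translation of the whole configuration then makes those small terms dominate on the data.

**Theorem 1.** *For the kernel perceptron, every $\mathcal P$ and every $\epsilon$,*
$$N_\epsilon(\mathcal P)\le \mathrm{TD}_\epsilon(\mathcal P,\mathcal A)\le4N_\epsilon(\mathcal P)+1 .$$

*Proof.* Assume that $N=N_\epsilon$ is finite. Take $g=\sum_{i=1}^N\alpha_iK_{w_i}$ with $\mathrm{err}(g)<\epsilon$, distinct centers and nonzero coefficients. Choose a compact set $Q\subset\{g\ne0\}$ with $\mathcal P(x\in Q,\ yg(x)>0)>1-\epsilon$. It suffices to make every output have the sign of $g$ on $Q$.

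The learner commutes with rigid motions. We may therefore assume that the first coordinates $p_i$ of the $w_i$ are distinct and that their second coordinates $h_i$ are at least $1$. Put $z_i=p_ie_1$, and fix a further point $a$ on the first axis.

Call a function $G$ *axial* if $G(x)=G(x_1e_1)\,e^{-(|x|^2-x_1^2)/2}$. For $z$ on the first axis, both $K_z(x)$ and $x_1K_z(x)$ are axial. An axial function vanishes at $w_i$ if and only if it vanishes at $z_i$.

*Step 1: the training sets.* For small $t\in\mathbb R^N$, let
$$Z(t)=\{w_1,\dots,w_N\}\cup\{z_1+t_1e_1,\dots,z_N+t_Ne_1\}.$$
Let $S(t)$ consist of $(a,1)$ and of each point of $Z(t)$ with both labels. It has $4N+1$ examples, and its loss is
$$\max(0,-G(a))+\sum_{z\in Z(t)}|G(z)|.$$
Gaussian Gram matrices of distinct points are positive definite. So the span of the examples contains a unique $G_t$ with $G_t(a)=1$ and $G_t=0$ on $Z(t)$, and its coefficients are smooth in $t$. The outputs of the learner are exactly the positive multiples of $G_t$. Let $c(t)\in\mathbb R^N$ list the coefficients of $K_{w_1},\dots,K_{w_N}$ in $G_t$.

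*Step 2: $c(0)=0$.* Consider the combination of $K_a,K_{z_1},\dots,K_{z_N}$ that equals $1$ at $a$ and vanishes at every $z_i$. It is axial, so it also vanishes at every $w_i$. By uniqueness it is $G_0$.

On the first axis, $G_0$ is a positive function times a nonzero sum of $N+1$ real exponentials. By Rolle's theorem, such a sum has at most $N$ real zeros, counted with multiplicity. Hence $\partial_1G_0(z_i)\ne0$ for every $i$.

*Step 3: $Dc(0)$ is invertible.* Suppose $Dc(0)t=0$, and put $\dot G=\frac{d}{ds}G_{st}\big|_{s=0}$. The functions $K_{w_i}$ do not occur in $\dot G$, so $\dot G$ is axial. Since $G_{st}(w_i)=0$ for all small $s$, we have $\dot G(w_i)=0$, and therefore $\dot G(z_i)=0$. Differentiating $G_{st}(z_i+st_ie_1)=0$ now gives $t_i\,\partial_1G_0(z_i)=0$. Thus $t=0$.

*Step 4: translation.* By the inverse function theorem, for every large $T$ there is a $t=t(T)$, tending to $0$ as $T\to\infty$, with
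$$c_i(t)=\alpha_i\,e^{-T(h_i-1/2)}\qquad(i=1,\dots,N).\tag{1}$$
For every center $w$,
$$K_w(x+Te_2)=e^{-Tx_2-T^2/2}\;e^{T\,w\cdot e_2}\,K_w(x).\tag{2}$$
The centers of $G_t$ other than the $w_i$ have second coordinate $0$ and bounded coefficients. So (1) and (2) give, uniformly in $x\in\mathbb R^d$,
$$e^{Tx_2+T^2/2-T/2}\;G_t(x+Te_2)=g(x)+O(e^{-T/2}).\tag{3}$$
Translate all points of $S(t)$ by $-Te_2$. The outputs become the positive multiples of $G_t(\cdot+Te_2)$. By (3), they have the sign of $g$ on $Q$ once $T$ is large. ∎

### 3.2 SVMs and Regularized Learners

The same geometry works for the other learners, with different devices for setting the coefficients. The proof is in Appendix B.

**Theorem 2.** *For every $\mathcal P$ and $\epsilon$, every regularized learner satisfies $N_\epsilon\le\mathrm{TD}_\epsilon\le4N_\epsilon$. The hard-margin SVM satisfies $N_\epsilon\le\mathrm{TD}_\epsilon\le2N_\epsilon+2$.*

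Every sparsity bound is now a teaching bound. The first part of the next corollary covers the finite expansions that Kumar et al. take as targets.

**Corollary 1.** *Let $\mathcal A$ be any learner of §2.*

*(a) If $\mathcal P$ has a target in $\Sigma_l$, then $\mathrm{TD}_\epsilon\le4l+1$ for all $\epsilon$.*

*(b) If $\|f\|=1$, $\gamma>0$ and $\mathcal P(yf(x)<\gamma)<\epsilon$, then $\mathrm{TD}_\epsilon\le4\gamma^{-2}+1$.*

*Proof.* Part (a) is immediate. For (b), make perceptron updates on misclassified pairs from $\{yf(x)\ge\gamma\}$ until none remains. There are at most $\gamma^{-2}$ updates (Novikoff, 1962), so $N_\epsilon\le\gamma^{-2}$. ∎

### 3.3 The Optimal Rate for Arbitrary Targets

Fix a closed cube $\mathcal X\subset\mathbb R^d$. Truncating the Taylor features at degree $n$ keeps about $n^d$ of them. We show that about $n^{d-1}$ directions suffice for accuracy $2^{-n}$ at the points that matter. The reason is that the support vectors of a maximum-margin separator $g$ lie on the analytic hypersurfaces $\{g=\pm1\}$. Appendix C gives the proof.

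**Theorem 3.** *Suppose that $\mathcal P$ has a target $f^*\in\mathcal H$ and that its inputs have a bounded density on $\mathcal X$. Then, for every learner of §2 and every $\epsilon\le1/2$,*
$$\mathrm{TD}_\epsilon(\mathcal P,\mathcal A)\le C\log^{d-1}\tfrac1\epsilon .$$
*The constant $C$ depends only on $d$, $\mathcal X$, the density bound, and a lower bound on $\max_{\mathcal X}|f^*|/\|f^*\|$.*

Functions in $\mathcal H$ are entire and their Taylor series converge faster than geometrically. One might therefore expect to save a further power of $\log\log\frac1\epsilon$. No such saving is possible.

**Theorem 4.** *There are $f^*\in\mathcal H$ and $c>0$ with the following property. If $x$ is uniform on $\mathcal X$ and $y=\mathrm{sign}f^*(x)$, then for all sufficiently small $\epsilon$,*
$$N_\epsilon(\mathcal P)\ge c\log^{d-1}\tfrac1\epsilon .$$
*The same bound holds for $\mathrm{TD}_\epsilon$, for every learner whose outputs lie in the span of its examples. The zero set of $f^*$ in $\mathcal X$ is an analytic graph through the center of the cube, and $\nabla f^*\neq0$ on it.*

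The proof is in Appendix D. Its main step builds a boundary whose Taylor coefficients up to order $n$ can all be moved independently, at a cost in norm that is only exponential in $n$.

### 3.4 Limitations, and Teaching with Correct Labels

Theorems 1 and 2 use the full freedom of the constructive setting. Their points are placed with high precision, may lie far from the data, and need not carry the target's labels. By (3), the learner recovers $g$ up to a positive, nonconstant factor. We make no claim that the normalized output is pointwise close to $g$.

For the perceptron and a fixed target in $\Sigma_l$, the distance grows slowly. Under a bounded density on $\mathcal X$, (3) and Lemma 1(b) in Appendix C show that $T=O(\log\frac1\epsilon)$ suffices.

For the hard-margin SVM, the optimal rate needs neither remote points nor false labels.

**Theorem 5.** *In the setting of Theorem 3, suppose that $f^*$ has at least one zero in the interior of $\mathcal X$ at which $\nabla f^*\ne0$. Then the hard-margin SVM has an $\epsilon$-teaching set of size $O(\log^{d-1}\frac1\epsilon)$ in which every example $(x,y)$ satisfies $x\in\mathcal X$ and $yf^*(x)>0$.*

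The constant may depend on $f^*$. The proof is in Appendix C. The target of Theorem 4 meets the hypothesis, so this rate is also optimal.

## 4 Conclusion

For the standard Gaussian kernel classifiers, teaching a decision boundary takes as many examples as there are terms in its sparsest accurate expansion, up to a constant factor. The number is independent of the accuracy for finite expansions. It is $\Theta(\log^{d-1}\frac1\epsilon)$ for the hardest targets in the RKHS.

Two questions are not addressed here. One is whether the characterization survives when the teacher must stay inside the data domain. The other is which further kernels admit it, since our proof uses both the product structure of the Gaussian and the identity (2).

## A List of Appendices

- Appendix B proves Theorem 2.
- Appendix C proves Theorems 3 and 5.
- Appendix D proves Theorem 4.

Appendices C and D use the standard description of $\mathcal H$ (Bargmann, 1961; Steinwart et al., 2006). Call an entire function *real* if it is real on $\mathbb R^d$. The elements of $\mathcal H$ are the functions $g(x)=e^{-|x|^2/2}F(x)$ with $F$ real entire and
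$$\|g\|^2=\pi^{-d}\int_{\mathbb C^d}|F|^2e^{-|z|^2}<\infty .$$
Each such $g$ extends to an entire function with $|g(z)|\le\|g\|\,e^{|\mathrm{Im}\,z|^2}$. The positive constants $c$ and $C$ may change from line to line.

## B SVMs and Regularized Learners

We keep $g$, $Q$, the coordinates and the points $w_i,z_i,a$ from the proof of Theorem 1.

### B.1 Regularized Learners

Put $D_w(x)=\big((x-w)\cdot e_2\big)K_w(x)$. This is the derivative of $K_w$ with respect to $w$ in the direction $e_2$. Given sites $v_j$ and reals $t_j$, consider the examples $(v_j^+,1)$ and $(v_j^-,-1)$, where $v_j^\pm=v_j\pm st_je_2$.

By convexity, a function $f$ of small norm is the unique minimizer if
$$\lambda f+\sum_j\Big[\ell'\big(f(v_j^+)\big)K_{v_j^+}-\ell'\big(-f(v_j^-)\big)K_{v_j^-}\Big]=0 .$$
The left side is $C^1$ in $(f,s)$ near $(0,0)$ and vanishes at $(0,0)$. Its derivative in $f$ there is $\lambda I+2\ell''(0)\sum_jK_{v_j}\otimes K_{v_j}$, which is invertible. By the implicit function theorem, the output is $\frac{2|\ell'(0)|}{\lambda}\,sG+o(s)$ in $\mathcal H$, where $G$ is the unique solution of
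$$G+\beta\sum_jG(v_j)K_{v_j}=\sum_jt_jD_{v_j},\qquad\beta=2\ell''(0)/\lambda\ge0.\tag{4}$$
It suffices to choose at most $2N$ sites, their $t_j$, and $T$ so that $G(\cdot+Te_2)$ has the sign of $g$ on $Q$. We then take $s>0$ small and translate the examples by $-Te_2$.

*Case $\beta=0$.* Use the sites $w_i$ with $t_i=\alpha_ie^{-Th_i}/T$. By (2),
$$e^{Tx_2+T^2/2}\,G(x+Te_2)=\sum_i\alpha_i\Big(1+\frac{x_2-h_i}{T}\Big)K_{w_i}(x).$$
This tends to $g$ uniformly on $Q$.

*Case $\beta>0$.* Use the sites $w_i$ with displacement $0$ and the sites $z_i$ with displacement parameter $t_i$. By (4),
$$G=\sum_i\big(c_iK_{w_i}+b_iK_{z_i}+t_iD_{z_i}\big),\qquad c_i=-\beta G(w_i),\quad b_i=-\beta G(z_i),$$
and $b,c$ are linear in $t$. We claim that $t\mapsto c$ is injective.

Let $\Gamma=(K(z_i,z_j))_{i,j}$, and suppose that $c=0$. The functions $D_{z_j}$ vanish on the first axis. So $b=-\beta\Gamma b$, which forces $b=0$. Then
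$$0=G(w_i)=h_i\,K(w_i,z_i)\,(\Gamma t)_i\quad\text{for all }i,$$
so $t=0$. This proves the claim.

We may therefore prescribe $c$ as in (1), and $b,t$ stay bounded as $T\to\infty$. By (2), the estimate (3) holds for $G$ on $Q$ with error $O(Te^{-T/2})$. ∎

### B.2 Hard-Margin SVM

Let $E_a(x)=(x_1-a_1)K_a(x)$. This function is axial and represents the functional $f\mapsto\partial_1f(a)$. Redefine $G_t$ as the combination of $K_a$, $E_a$ and $\{K_z:z\in Z(t)\}$ that vanishes on $Z(t)\cup\{a\}$ and has $\partial_1G_t(a)=1$. These functions are linearly independent, so $G_t$ is unique and smooth in $t$. As before, $G_0$ is axial and $c(0)=0$.

By Rolle's theorem, a sum $\sum_jP_j(x)e^{p_jx}$ with distinct real $p_j$ and nonzero real polynomials $P_j$ has fewer than $\sum_j(1+\deg P_j)$ real zeros, counted with multiplicity. Hence the $N+1$ prescribed zeros of $G_0$ on the axis are simple. The same count shows that every $K_{z_i}$ has a nonzero coefficient in $G_0$.

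Steps 3 and 4 of Theorem 1 now apply unchanged. For large $T$ we obtain $G=G_t$ such that $G(\cdot+Te_2)$ has the sign of $g$ on $Q$, and every $K_z$ with $z\in Z(t)$ has a nonzero coefficient in $G$. The coefficient of $E_a$ equals $\langle G,G\rangle>0$.

Label each $z\in Z(t)$ by the sign of its coefficient, and add the examples $(a,-1)$ and $(a+se_1,1)$. Let $f_s$ be the kernel interpolant of these $2N+2$ labels. As $s\downarrow0$, we have $(K_{a+se_1}-K_a)/s\to E_a$. So, in the basis $K_a$, $(K_{a+se_1}-K_a)/s$, $\{K_z\}$, the coefficients of $sf_s/2$ converge to those of $G$.

For small $s$, the coefficient of every training point in $f_s$ therefore has the sign of its label. All margins equal one, so the Karush–Kuhn–Tucker conditions hold and $f_s$ is the SVM output. Translating by $-Te_2$ completes the proof of Theorem 2. ∎

## C Upper Bounds

### C.1 Kernel Features on an Analytic Hypersurface

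For $\gamma>0$, let $\mathcal U_\gamma$ be the set of entire functions $u$ with
$$|u(z)|\le2e^{|\mathrm{Im}\,z|^2}\ \text{ on }\mathbb C^d,\qquad\max_{\mathcal X}\big(|u|+|\nabla u|\big)\ge\gamma .$$
By Montel's theorem, $\mathcal U_\gamma$ is compact under locally uniform convergence. It does not contain $0$.

**Lemma 1.** *There are $C,c>0$, depending only on $d,\mathcal X,\gamma$, such that every $u\in\mathcal U_\gamma$ has the following properties.*

*(a) For each $n\ge1$ there is a subspace $V\subset\mathcal H$ with $\dim V\le Cn^{d-1}$ such that $\mathrm{dist}(K_x,V)\le C2^{-n}$ at every zero $x\in\mathcal X$ of $u$.*

*(b) For $0<\delta<1$, the set $\{x\in\mathcal X:|u(x)|<\delta\}$ has volume at most $C\delta^c$.*

*Proof.* The set $\mathcal U_\gamma\times\mathcal X$ is compact. So it suffices to prove both claims for $u$ near a given $u_0$ and $x$ near a given $x_0$. We can then add the subspaces and the volumes over a finite cover.

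Choose real orthonormal coordinates $(z',\zeta)$ centered at $x_0$ such that $u_0(0,\cdot)\not\equiv0$. Choose $r>0$ so that this function has no zero on $|\zeta|=r$. By Rouché's theorem there are $s>0$ and $k\ge0$ such that, for $u$ near $u_0$ and $|z'|_\infty\le s$, the function $u(z',\cdot)$ has exactly $k$ zeros in $|\zeta|<r$ and has modulus at least $c$ on $|\zeta|=r$.

Let $\Pi(z',\cdot)$ be the monic polynomial with these zeros. By Weierstrass preparation, its coefficients are holomorphic in $z'$. We prove the claims on the real box $|x'|_\infty<s/2$, $|\zeta|<r$.

(a) For $g\in\mathcal H$, define
$$R_g(z',\zeta)=\frac1{2\pi i}\oint_{|\xi|=2r}\frac{g(z',\xi)}{\Pi(z',\xi)}\cdot\frac{\Pi(z',\xi)-\Pi(z',\zeta)}{\xi-\zeta}\,d\xi=\sum_{j<k}a_j(z')\zeta^j .$$
By Cauchy's formula, $R_g=g$ at the zeros of $\Pi$. The $a_j$ are holomorphic in $z'$ and linear in $g$. They are bounded by $C\|g\|$, because $|\Pi|\ge r^k$ on the contour.

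Take the real and imaginary parts of the Taylor coefficients of the $a_j$ of total degree below $n$. These are at most $2kn^{d-1}$ bounded linear functionals of $g$. Let $V$ be the span of their representers.

If $g\perp V$, Cauchy's estimates give $|a_j|\le C2^{-n}\|g\|$ for $|z'|_\infty\le s/2$. Hence $|\langle g,K_x\rangle|\le C2^{-n}\|g\|$ at each zero $x$ of $u$ in the box. This is the claimed distance bound.

(b) The quotient $u/\Pi$ has no zeros in $|\zeta|\le r$. By the minimum modulus principle, $|u|\ge c(2r)^{-k}|\Pi|$ there. If $k\ge1$, then $|u|<\delta$ forces $\zeta$ to lie within $C\delta^{1/k}$ of one of the $k$ roots, and we integrate over $x'$. If $k=0$, the set is empty for small $\delta$. ∎

### C.2 Proof of Theorem 3 and Theorem 5

Normalize so that $\|f^*\|=1$. For small $\delta>0$, put
$$\mathcal X_\delta=\{x\in\mathcal X:|f^*(x)|\ge\delta\},\qquad A=\{\mathrm{sign}(f^*(x))\,K_x:x\in\mathcal X_\delta\}.$$
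For Theorem 3 only, add to $A$ the vector $a_0=\delta K_{x_0}/f^*(x_0)$, where $x_0$ maximizes $|f^*|$ on $\mathcal X$. In both cases $A$ is compact.

Let $g$ be the element of least norm with $\langle g,a\rangle\ge1$ for all $a\in A$. The function $f^*/\delta$ is feasible, so $\|g\|\le1/\delta$.

*The margin surfaces are nondegenerate.* We claim that $u_\pm=\delta(g\mp1)$ lie in $\mathcal U_\gamma$ for some $\gamma$ independent of $\delta$. The growth condition holds because $\|\delta g\|\le1$.

- For Theorem 3, the constraint at $a_0$ gives $|u_\pm(x_0)|\ge|f^*(x_0)|-\delta\ge|f^*(x_0)|/2$.
- For Theorem 5, near the regular zero there are points $x_\pm\in\mathcal X$ with $f^*(x_\pm)=\pm\delta$ and $|x_+-x_-|\le C\delta$. Since $g(x_+)-g(x_-)\ge2$, we have $|\nabla u_\pm|\ge2/C$ somewhere between them.

*Few constraints suffice.* Let $w$ be the point of least norm in the closed convex hull of $A$. Then $w\neq0$ and $g=w/\|w\|^2$. Write $w=\int a\,d\nu(a)$ for a probability measure $\nu$ on $A$. Since $\langle g,w\rangle=1$, the measure $\nu$ is carried by the compact set
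$$A_1=\{a\in A:\langle g,a\rangle=1\}.$$
Apart from $a_0$, each member of $A_1$ is $\pm K_x$ with $x$ a zero of $u_+$ or $u_-$. Put $\eta=\delta^3/16$. By Lemma 1(a), all of $A_1$ lies within distance $\eta$ of a subspace $V$ of dimension $O(\log^{d-1}\frac1\delta)$.

We now apply Carathéodory's theorem in $V$, as is done in kernel quadrature (Hayakawa et al., 2022). It gives a set $A'\subset A_1$ of at most $\dim V+1$ vectors and a convex combination $w'$ of them with the same projection onto $V$ as $w$. Thus $\|w-w'\|\le2\eta$.

Let $g'$ be the element of least norm with $\langle g',a\rangle\ge1$ for all $a\in A'$. It lies in the span of $A'$. From $\langle g',w'\rangle\ge1$ we get $\|g'\|\ge1/(\|w\|+2\eta)$. Also, $g'$ is the projection of $0$ onto a convex set that contains $g$. Therefore
$$\|g-g'\|^2\le\|g\|^2-\|g'\|^2\le\frac1{\|w\|^2}-\frac1{(\|w\|+2\eta)^2}\le4\eta\|g\|^3\le\frac14 .$$
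It follows that $\mathrm{sign}(f^*)\,g'\ge1/2$ on all of $\mathcal X_\delta$.

*Conclusion.* Lemma 1(b), applied to $f^*$, gives $\mathrm{err}(g')\le C\delta^c$. We can make this smaller than $\epsilon$ with $\log\frac1\delta=O(\log\frac1\epsilon)$. Hence $N_\epsilon\le|A'|=O(\log^{d-1}\frac1\epsilon)$, and Theorems 1 and 2 give Theorem 3.

For Theorem 5, the set $A'$ corresponds to correctly labeled points of $\mathcal X$, and $g'$ is exactly the output of the hard-margin SVM on them. ∎

## D Lower Bound

The signs of the functions in $\Sigma_N$ are the signs of the exponential sums $\sum_{j\le N}c_je^{w_j\cdot x}$. Such sums are preserved by affine changes of variable, and so are entire functions of exponential type. Moreover, $e^{-|x|^2/2}f\in\mathcal H$ whenever $f$ is real entire of exponential type.

It is thus enough to take $\mathcal X=[-1,1]^d$ and to find a hard function $f$ of exponential type. We write $N_\epsilon(f)$ for the sparsity under uniform inputs labeled by $\mathrm{sign}f$, and we write $z=(z_1,z')$. Constants in this appendix depend only on $d$. We abbreviate plurisubharmonic to psh.

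We use three classical results.

**(H)** (Hörmander, 1990, Theorem 4.4.2.) Let $U\subset\mathbb C^d$ be open and pseudoconvex, and let $\phi$ be psh on $U$. Let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int_U|\omega|^2e^{-\phi}<\infty$. Then $\bar\partial v=\omega$ has a solution with
$$\int_U|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int_U|\omega|^2e^{-\phi}.$$

**(W)** (Warren, 1968.) Any $M$ real polynomials of degree at most $k$ in $p\le M$ variables take at most $(4ekM/p)^p$ sign vectors in $\{-1,1\}^M$.

**(T)** (The two-constants theorem, applied in each variable.) There is $\vartheta\in(0,1)$ with the following property. If $u$ is holomorphic on $\{|z'|_\infty<2\}$ with $|u|\le M$, and $|u|\le m\le M$ on $[-1,1]^{d-1}$, then $|u|\le m^\vartheta M^{1-\vartheta}$ on $\{|z'|_\infty\le1\}$.

### D.1 A Family of Boundaries

We need a complex hypersurface that carries a psh function which is bounded above and has a logarithmic pole. The model is the curve $e^{z_1}+e^{z_2}=1$, on which Brownian motion is transient (Lyons and McKean, 1984). We construct examples in every dimension.

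Define the frequency set
$$\Lambda=\{0\}\cup\{\omega e_j:\ 1\le j\le d,\ \omega^{2^j}=1\}\subset\mathbb C^d .$$
Let $W_0$ be the compact set of unit vectors $z\in\mathbb C^d$ for which $\max_{\lambda\in\Lambda}\mathrm{Re}(\lambda\cdot z)$ is attained at least twice. The product $\lambda\cdot z$ is bilinear.

**Lemma 2.** *There are an open neighborhood $W$ of $W_0$ in the unit sphere and a smooth function $\psi_\infty<0$ on $\mathbb C^d\setminus\{0\}$, tending to $0$ at infinity, that is psh on the cone over $W$.*

*Proof.* We first show that $W_0$ contains no full circle $\{e^{i\theta}z\}$. Let $k$ be the largest index at which $|z_k|$ is maximal. The $2^k$ numbers $\omega z_k$ have the largest modulus among all $\lambda\cdot z$. The other indices contribute at most $\sum_{j<k}2^j<2^k$ numbers of that modulus. So some $\omega z_k$ comes from only one $\lambda$. Rotating this number to the positive real axis gives a unique maximizer.

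Choose a smooth $\chi\ge0$ on the sphere with zero set $W_0$. Its average $\bar\chi$ over each circle is positive. The function $v=1-\chi/\bar\chi$ equals $1$ on $W_0$ and has mean zero on each circle. On functions with this mean-zero property, the operator
$$(Jv)(z)=\frac1{2\pi}\int_0^{2\pi}\theta\,v(e^{i\theta}z)\,d\theta$$
preserves the property and satisfies $\partial_\theta Jv=v$. Put $q=J^2v$, extended to be constant on rays, and put $W=\{v>1/2\}$.

Fix $z\in\overline W$, and write a vector as $\xi=az+\xi_\perp$ with $\xi_\perp$ Hermitian-orthogonal to $z$. The Levi form (complex Hessian) of $\log|z|^2$ at $z$ is $|\xi_\perp|^2$. The Levi form of $q$ in the direction $z$ is $\frac14\partial_\theta^2q\ge\frac18$. So on $\xi$ it is at least $|a|^2/16-C|\xi_\perp|^2$.

For small $\eta>0$, the function $\rho=\log|z|^2+\eta q$ therefore has a uniformly positive definite Levi form $L\rho$ on $\overline W$. The Levi form of $\psi_\infty=-e^{-\beta\rho}$ is
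$$\beta e^{-\beta\rho}\big(L\rho(\xi)-\beta|\partial\rho(\xi)|^2\big).$$
This is nonnegative on $\overline W$ for small $\beta>0$. Since $\psi_\infty$ is homogeneous of degree $-2\beta$, it is psh on the whole cone. ∎

By compactness, there is $\kappa\in(0,1]$ such that, at every unit vector outside $W$, the largest value of $\mathrm{Re}(\lambda\cdot z)$ exceeds all the others by at least $2\kappa$. Put $\|F\|_\kappa=\sup_z|F(z)|e^{-\kappa|z|}$. For a small constant $\tau>0$, define
$$f_0(z)=\sinh z_1+\tau\sum_{j=2}^d\ \sum_{\omega^{2^j}=1}\big(e^{\omega z_j}-1\big),$$
$$\mathcal F=\{f_0+F:\ F\text{ real entire},\ F(0)=0,\ \|F\|_\kappa\le\tau\}.$$
Every $f\in\mathcal F$ satisfies $|f|+|\nabla f|\le Ce^{|z|}$. On $\{|z|_\infty\le3\}$, the function $f-\sinh z_1$ and its gradient are $O(\tau)$. Fix $\tau\le1/2$ so small that the following hold for all $f\in\mathcal F$.

- On $\mathcal X$ we have $\frac12\le\partial_1f\le2$ and $|\nabla_{x'}f|\le\frac12$.
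- For $|z'|_\infty<2$, the function $f(\cdot,z')$ has exactly one zero $\varphi_f(z')$ in $|z_1|<\frac12$. This follows from Rouché's theorem.

Then $\varphi_f$ is holomorphic, is real at real points, vanishes at $0$, and is $1$-Lipschitz on $[-1,1]^{d-1}$. On $\mathcal X$, the sign of $f$ is the sign of $x_1-\varphi_f(x')$. For $f,h\in\mathcal F$ and $x'\in[-1,1]^{d-1}$,
$$\tfrac12\,|\varphi_h(x')-\varphi_f(x')|\le|h(\varphi_f(x'),x')|\le2\,|\varphi_h(x')-\varphi_f(x')|.\tag{5}$$

**Lemma 3.** *There is an open set $\Omega$ that contains the unit ball and every set $U_f=\{z\in\mathbb C^d:|f(z)|<1\}$ with $f\in\mathcal F$. On $\Omega$ there is a psh function $\psi$ that is bounded above and equals $\log|z|$ on the unit ball.*

*Proof.* Let $\zeta$ be a unit vector outside $W$, and let $m=\max_\lambda\mathrm{Re}(\lambda\cdot\zeta)$. Since $\Lambda=-\Lambda$, the unique maximizer is not $0$. Hence $m\ge2\kappa$, and the corresponding coefficient of $f_0$ has modulus at least $\tau$. Therefore
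$$|f(r\zeta)|\ge e^{rm}\big(\tau-Ce^{-2\kappa r}-\tau e^{-\kappa r}\big)\ge1\qquad\text{for }r\ge R_0,$$
where $R_0\ge1$ is a constant. So we can take $\Omega$ to be the union of $\{|z|<R_0\}$ and the cone over $W$.

Choose $\delta>0$ with $\psi_\infty<-3\delta$ on $|z|=R_0$. Choose $R_1>R_0$ with $\psi_\infty>-\delta$ on $|z|=R_1$. Let $\psi_0=b\log(|z|/R_1)-2\delta$, with $b>0$ so small that $\psi_0>-3\delta$ on $|z|=R_0$.

Consider the function equal to $\psi_0$ for $|z|\le R_0$, to $\max(\psi_0,\psi_\infty)$ for $R_0\le|z|\le R_1$, and to $\psi_\infty$ for $|z|\ge R_1$. The pieces agree near both spheres, so this function is psh and negative on $\Omega$. Divide it by $b$ and add a constant to obtain $\psi$. ∎

### D.2 Prescribing Taylor Coefficients on the Boundary

**Lemma 4.** *Let $f\in\mathcal F$, and let $\alpha\in\mathbb N^{d-1}$ satisfy $1\le|\alpha|\le n$. There is a real polynomial $F_\alpha$ with $\|F_\alpha\|_\kappa\le C^n$ and*
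$$F_\alpha(\varphi_f(z'),z')=(z')^\alpha+O(|z'|^{n+1})\qquad\text{as }z'\to0 .$$
*In particular, $F_\alpha(0)=0$.*

*Proof.* We apply the standard $\bar\partial$ method twice, first on $U=U_f$ and then on $\mathbb C^d$.

*A function on $U$.* The set $U$ is pseudoconvex, and it contains a ball about $0$ of a fixed radius $r\le1$. Let $\chi$ be a fixed smooth cutoff, compactly supported in this ball and equal to $1$ for $|z|\le r/2$. Apply (H) to $\omega=(z')^\alpha\bar\partial\chi$ with $\phi=2(n+d)\psi$. The right side of (H) is at most $C^n$.

The solution $v$ is holomorphic near $0$, and $|v|^2|z|^{-2(n+d)}$ is integrable there. Hence $v=O(|z|^{n+1})$. So $u=\chi\,(z')^\alpha-v$ is holomorphic on $U$ and equals $(z')^\alpha+O(|z|^{n+1})$. Because $\psi$ is bounded above,
$$\int_U|u|^2(1+|z|^2)^{-2}\le C^n .$$

*Extension to $\mathbb C^d$.* Let $\eta$ be a fixed smooth function of $|f|^2$ that equals $1$ where $|f|\le\frac13$ and $0$ where $|f|\ge\frac23$. The form $\omega=u\,\bar\partial\eta/f$, extended by zero, is smooth and $\bar\partial$-closed on $\mathbb C^d$. It satisfies $|\omega|\le C|u|e^{|z|}$ on $U$.

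Apply (H) with $\phi=3|z|$. This gives $w$ with $\bar\partial w=\omega$ and $\int|w|^2e^{-4|z|}\le C^n$. The function $F=\eta u-fw$ is entire and agrees with $u$ on $\{f=0\}$. It satisfies $\int|F|^2e^{-6|z|}\le C^n$. The mean value inequality on unit balls then gives $|F(z)|\le C^ne^{3|z|}$.

*Truncation.* By Cauchy's estimate at radius $k/3$, the homogeneous part of $F$ of degree $k\ge1$ is bounded by
$$C^n(3e|z|/k)^k\le C^n(3e/\kappa)^k\,e^{\kappa|z|}.$$
Let $F_\alpha$ be the Taylor polynomial of $F$ of degree $n$, with its coefficients replaced by their real parts. Then $\|F_\alpha\|_\kappa\le C^n$. Since $\varphi_f(0)=0$ and $\varphi_f$ has real coefficients, the required expansion is preserved. ∎

### D.3 Counting Sign Patterns

Gaussian expansions become polynomials in their parameters when the inputs lie on a grid. Bartlett and Williamson (1996) used this to bound VC dimensions. Here it lets us handle arbitrary real centers and coefficients.

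**Lemma 5.** *There are constants $b,c>0$ with the following property. Let $f\in\mathcal F$ satisfy $\|f-f_0\|_\kappa\le\tau/2$, and let $n$ be an integer with $2^{-n}\le\tau/2$. Then some $h\in\mathcal F$ satisfies*
$$\|h-f\|_\kappa\le2^{-n}\qquad\text{and}\qquad N_{2^{-bn}}(h)\ge c\,n^{d-1}.$$

*Proof.* Let $D=\binom{n+d-1}{d-1}-1$ be the number of indices $\alpha$ in Lemma 4. For $t\in\mathbb R^D$, put $F_t=\sum_\alpha t_\alpha F_\alpha$ and $|t|=\max_\alpha|t_\alpha|$.

The function $u_t(z')=F_t(\varphi_f(z'),z')$ is bounded by $C^n|t|$ on $|z'|_\infty<2$. The $t_\alpha$ are among its Taylor coefficients, so its maximum modulus on $|z'|_\infty\le1$ is at least $|t|$. By (T) and Cauchy's estimates, there is a constant $B\ge2$ such that
$$\|F_t\|_\kappa\le B^n|t|,\qquad\max_{\mathcal X}\big(|F_t|+|\nabla F_t|\big)\le B^n|t|,\qquad\max_{[-1,1]^{d-1}}|u_t|\ge B^{-n}|t|.$$

*Many separated boundaries.* Let $\rho=B^{-3n}/4$. For $|t|\le\rho$, the function $h_t=f+F_t$ lies in $\mathcal F$ and satisfies $\|h_t-f\|_\kappa\le2^{-n}$. Write $\varphi_t$ for its graph function. By (5), $|\varphi_t-\varphi_f|\le2B^n\rho$ on the real cube. Applying (5) again, for $|s|,|t|\le\rho$,
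$$2|\varphi_t(x')-\varphi_s(x')|\ge|F_{t-s}(\varphi_s(x'),x')|\ge|u_{t-s}(x')|-2B^{2n}\rho\,|t-s| .$$
Thus $\max|\varphi_t-\varphi_s|\ge B^{-n}|t-s|/4$.

Let $t$ range over $\rho2^{-n}\{1,\dots,2^n\}^D$. This gives $2^{nD}$ graphs whose pairwise uniform distances are at least $\Delta=B^{-4n}2^{-n}/16$. The graphs are $1$-Lipschitz. So any two of the $h_t$ have constant and opposite signs on some axis-parallel cube of side $\Delta/(8d)$ inside $\mathcal X$.

Divide $\mathcal X$ into $m^d$ equal cells, where $m=\lceil32d/\Delta\rceil$. Each of the cubes just described contains a whole cell. Choose the constant $b$ so that $m^d\le2^{bn}$.

*Few sign patterns.* Suppose that $N_{2^{-bn}}(h_t)\le N$ for every such $t$, with approximants $g_t\in\Sigma_N$. For $o$ uniform in the lowest corner cell, consider the grid
$$o+\tfrac2m k,\qquad k\in\{0,\dots,m-1\}^d .$$
The expected number of errors of $g_t$ on this grid is $m^d\,\mathrm{err}(g_t)<1$. So for some offset $o_t$ there are none. Record the signs of $g_t$ on that grid, indexed by $k$. Distinct $t$ give distinct sign vectors, because their targets disagree on a whole cell.

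Whatever the offset $o$, the sign of $\sum_j\alpha_jK_{w_j}$ at the grid point $k$ is the sign of
$$\sum_{j=1}^Nc_j\prod_{i=1}^d\xi_{ji}^{\,k_i},\qquad c_j=\alpha_je^{o\cdot w_j-|w_j|^2/2},\quad\xi_{ji}=e^{2w_{ji}/m}.$$
These are $m^d$ fixed polynomials of degree at most $dm$ in the $p=N(d+1)$ variables $c_j,\xi_{ji}$.

If $p\le m^d$, then (W) gives $2^{nD}\le(4edm^{d+1})^p\le2^{Cnp}$. Otherwise $p>m^d\ge D$. In both cases $N\ge cD\ge c'n^{d-1}$. So some $h_t$ has the required property. ∎

### D.4 Proof of Theorem 4

Let $n_k=n_0M^k$, where $n_0$ and $M\ge2$ are large integers and $\sum_{k\ge1}2^{-n_k}\le\tau/2$. Start from $f_0$ and apply Lemma 5 repeatedly. This gives $f_k\in\mathcal F$ with
$$\|f_k-f_{k-1}\|_\kappa\le2^{-n_k},\qquad N_{2^{-bn_k}}(f_k)\ge c\,n_k^{d-1}.$$
The limit $f_\infty$ lies in $\mathcal F$, and $\|f_\infty-f_k\|_\kappa\le2\cdot2^{-Mn_k}$.

By (5), the signs of $f_\infty$ and $f_k$ differ with probability at most $C2^{-Mn_k}$. For $M$ large, this is at most $\epsilon_k=2^{-bn_k-1}$. A classifier with error below $\epsilon_k$ for $f_\infty$ then has error below $2^{-bn_k}$ for $f_k$. Hence $N_{\epsilon_k}(f_\infty)\ge c\,n_k^{d-1}$.

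Every sufficiently small $\epsilon$ lies in some interval $(\epsilon_{k+1},\epsilon_k]$. There $\log\frac1\epsilon\le Cn_k$, and so
$$N_\epsilon(f_\infty)\ge N_{\epsilon_k}(f_\infty)\ge c\log^{d-1}\tfrac1\epsilon .$$
Take $f^*(x)=e^{-|x|^2/2}f_\infty(x)$. Its zero set in $\mathcal X$ is the graph of $\varphi_{f_\infty}$, which passes through $0$, and $\partial_1f^*>0$ on this graph. ∎
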